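# An Edgeworth expansion and sharp bandwidth conditions for the integrated kernel quantile estimator of the conditional tail index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes, Guillou and Schorgen (2012) proved the asymptotic normality of conditional tail index estimators obtained by integrating a doubly smoothed quantile estimator. We study the same standardized statistic, for independent heavy-tailed responses at fixed design points. Under a second order von Mises condition and small oscillations in the covariate, with bounded kernel weights and a smooth weight function, we establish a one-term Edgeworth expansion with an explicit bias term for each bandwidth. In a smooth, nondegenerate Euclidean model with a centred response kernel, this gives a necessary and sufficient condition for the standard normal limit on each bandwidth when the other is small enough. When the response smoothing is negligible, we also characterize the kernels and weight functions for which the limit is standard normal.

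**Keywords:** Conditional tail index; Edgeworth expansion; Double kernel estimator; Concomitants.

**AMS Subject Classifications:** 62G32, 62G05, 62E20.

## 1 Introduction

The accuracy of the normal approximation to the estimator of Hill (1975) is well understood for independent and identically distributed data. Edgeworth expansions and their consequences for confidence intervals were obtained by Cheng and Pan (1998), Cheng and Peng (2001) and Haeusler and Segers (2007). Our aim is to obtain such an expansion when the tail index depends on a covariate.

We consider the estimators of Gardes *et al.* (2012). They use the $k$ largest of the $m$ responses in a window of radius $h_1$, a kernel $H$ on the covariates, a bandwidth $h_2$ on the responses and a weight function $\Psi$. The main theorem of that paper is a central limit theorem which requires $k^2\omega_n\to0$ and $k^{1/2}\tau_n\to0$. Here $\omega_n$ is the oscillation of the log-quantile function over the window, and $\tau_n$ is the ratio of $h_2$ to the quantile of order $k/m$. The same restriction on $\tau_n$ appears in Gardes and Girard (2011).

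First order theory has since been extended to random covariates (Stupfler, 2013; Goegebeur *et al.*, 2014), trends (de Haan and Zhou, 2021), general heterogeneous samples (Einmahl and He, 2023) and dependent data (Daouia *et al.*, 2023). Recently, Li and Peng (2026) found a covariate bias of order $h_1^2\log(m/k)$ for a kernel Hill estimator. To our knowledge, no Edgeworth expansion is available for a nonparametric conditional tail index estimator, and the admissible size of $h_2$ has not been determined.

Our main result is such an expansion, for independent observations, bounded kernel weights and a smooth $\Psi$, under second order and oscillation conditions. It even holds conditionally on the covariates of the $k$ largest responses. In a smooth, nondegenerate model with a centred response kernel, it replaces the two conditions above by
$$k^{1/2}h_1^2\log(m/k)\to0\qquad\text{and}\qquad k^{1/4}\tau_n\to0,$$
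each of which is necessary when the other holds. The order of the covariate bias agrees with that of Li and Peng (2026). The new contributions are the expansion, the exact effect of $h_2$, and a necessary and sufficient condition on $(H,\Psi)$ when the response smoothing is negligible.

Section 2 recalls the estimators and Section 3 states the results. Smooth Euclidean models are treated in Section 4 and an example is worked out in Section 5. Section 6 contains the proofs.

## 2 The class of estimators

Let $(E,d)$ be a metric space. Independent positive responses $Y_1,\dots,Y_n$ are observed at deterministic points $x_1,\dots,x_n$, which may depend on $n$. The conditional quantile function is
$$q(\alpha,x')=\inf\{y:\overline F(y,x')\le\alpha\}=\alpha^{-\gamma(x')}\ell(1/\alpha,x'),$$
where $\gamma(x')>0$ and $\ell(\cdot,x')$ is slowly varying. Fix $x\in E$ and relabel the data so that $x_1,\dots,x_m$ are the points with $d(x,x_j)\le h_1$. Write $\gamma=\gamma(x)$ and $\gamma_j=\gamma(x_j)$.

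Let $H\ge0$ be supported in $[0,1]$, and let $w_1,\dots,w_m$ be proportional to $H(d(x,x_j)/h_1)$, with sum one. Let $K(v)=\mathbb P(\xi>v)$, where $\xi$ has a density supported in $[-1,1]$. Denote by $\widehat q_n$ the generalized inverse of
$$\widehat{\overline F}_n(y)=\sum_{j=1}^m w_jK\Big(\frac{y-Y_j}{h_2}\Big).$$
We allow $h_2=0$, which gives the weighted empirical survival function.

Let $\pi_i$ be the index of the $i$th largest of $Y_1,\dots,Y_m$, ties being broken by index. Put $\pi=(\pi_1,\dots,\pi_k)$ and $\beta_i=w_{\pi_1}+\dots+w_{\pi_i}$. The estimator is
$$\widehat\gamma_n=\int_0^{\beta_k}\Psi(\alpha,\beta_k)\log\widehat q_n(\alpha)\,d\alpha,$$
where $\Psi(\cdot,u)$ is integrable on $(0,u)$ with integral zero. Define
$$a_i=\frac1i\int_0^{\beta_i}\Psi(\alpha,\beta_k)\,d\alpha,\qquad Z_i=i\log\frac{Y_{\pi_i}}{Y_{\pi_{i+1}}},\qquad i=1,\dots,k.$$
When $h_2=0$, summation by parts gives $\widehat\gamma_n=\sum_i a_iZ_i$. The $a_i$ are functions of $\pi$, so they are in general random.

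## 3 Main results

The labels of the assumptions below are specific to the present paper.

**(A.1)** There is $v_0>1$ such that, for $x'\in\{x,x_1,\dots,x_m\}$ and $v\ge v_0$,
$$\ell(v,x')=\ell(v_0,x')\exp\int_{v_0}^v\Delta(s,x')\frac{ds}s .$$

**(A.2)** The function $\Delta(\cdot,x)$ has ultimately constant sign, and $|\Delta(\cdot,x)|$ is regularly varying with index $\rho<0$.

Set $\Delta_n=\Delta(m/k,x)$, $A_n=\sum_i a_i$ and $\sigma_n=(\sum_i a_i^2)^{-1/2}$. The statistic in Theorem 1 of Gardes *et al.* (2012), divided by $\gamma$, is
$$S_n=\frac{\sigma_n}{\gamma}\Big\{\widehat\gamma_n-\gamma A_n-\Delta_n\sum_{i=1}^ka_i\Big(\frac i{k+1}\Big)^{-\rho}\Big\}.$$
We put $S_n=0$ where this is undefined. Let $\tau_n=h_2/q(k/m,x)$ and $\zeta_{n,j}=\log\{q(k/m,x_j)/q(k/m,x)\}$. Oscillations over the window are measured by
$$\varepsilon_n=\max_j|\gamma_j-\gamma|,\qquad \zeta_n=\max_j|\zeta_{n,j}|,\qquad \eta_n=\max_j\sup_{v\ge m/(4k)}|\Delta(v,x_j)-\Delta(v,x)|.$$

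**(A.3)** $k\to\infty$, $m/k\to\infty$, $k^{1/2}\Delta_n=O(1)$, $k^{1/2}\eta_n\to0$ and $\varepsilon_n+\zeta_n+\tau_n\to0$.

The next two conditions concern $H$ and $\Psi$. The kernel may vanish, and the weights may be unbounded or change sign.

**(B.1)** $\max_jw_j=O(1/m)$.

**(B.2)** $\Psi(\alpha,u)=u^{-1}\psi(\alpha/u)$, where $\psi$ is continuously differentiable on $(0,1]$, $\int_0^1\psi=0$ and $|\psi'(s)|\le Cs^{-1-\kappa}$ for some $\kappa\in(0,1/3)$. The function $\Phi(s)=s^{-1}\int_0^s\psi$ satisfies $\int_0^1\Phi=1$.

Write $I_l=\int_0^1\Phi^l$ and $M(c)=\int_0^1\Phi(s)s^c\,ds$. The bias due to the covariates is
$$B_{1,n}=\sum_{j=1}^m(\gamma_j-\gamma)\,q(k/m,x_j)^{1/\gamma}\Big/\sum_{j=1}^mq(k/m,x_j)^{1/\gamma}.$$
The bias due to the response bandwidth is
$$B_{2,n}=\begin{cases}-\gamma\,\mathbb E(\xi)\,M(\gamma)\,\tau_n&\text{if }\mathbb E\xi\ne0,\\ -(1+\gamma)\,\mathbb E(\xi^2)\,M(2\gamma)\,\tau_n^2&\text{if }\mathbb E\xi=0.\end{cases}$$
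Let $\tau_n^*=\tau_n$ in the first case and $\tau_n^*=\tau_n^2$ in the second, and put
$$r_n=\frac1k+|\Delta_n|+|B_{1,n}|+\tau_n^*,\qquad \mu_n=\frac{k^{1/2}(B_{1,n}+B_{2,n})}{\gamma I_2^{1/2}} .$$
Finally, with $N$ and $\varphi$ the standard normal distribution function and density, let
$$N_k(z)=N(z)-c_\Phi k^{-1/2}(z^2-1)\varphi(z),\qquad c_\Phi=\frac{I_3}{3I_2^{3/2}}.$$

**Theorem 1.** *Suppose* **(A.1)**–**(A.3)**, **(B.1)** *and* **(B.2)** *hold, and $\varepsilon_n^2+\eta_n=o(r_n)$.*

*i) $S_n=\mu_n+W_n+o_{\mathbb P}(k^{1/2}r_n)$, where $W_n\xrightarrow{d}\mathcal N(0,1)$.*

*ii) If $k^{1/2}r_n=O(1)$, then*
$$\mathbb E\sup_{z\in\mathbb R}\big|\mathbb P(S_n-\mu_n\le z\mid\pi)-N_k(z)\big|=o(k^{1/2}r_n).$$
*In particular, $\mathbb P(S_n\le z)=N_k(z-\mu_n)+o(k^{1/2}r_n)$ uniformly in $z$.*

When $r_n=O(k^{-1/2})$, this is a central limit theorem with explicit bias. When $r_n=O(1/k)$, the remainder is $o(k^{-1/2})$. The kernel $H$ appears neither in $\mu_n$ nor in $N_k$: the random centring and scaling remove its effect to this order. The expansion yields second order accurate confidence limits.

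**Corollary 1.** *Under the assumptions of Theorem 1, suppose $k(|\Delta_n|+|B_{1,n}|+\tau_n^*)\to0$. For $z\in\mathbb R$ and $z_k=z+c_\Phi k^{-1/2}(z^2-1)$,*
$$\mathbb P\Big(\gamma\ge\frac{\widehat\gamma_n}{A_n+z_k/\sigma_n}\Big)=N(z)+o(k^{-1/2}).$$

We next allow arbitrary $H$ and $\Psi$, subject only to the following condition.

**(B.3)** $\mathbb P(\sum_i a_i^2>0)\to1$ and $\sigma_n\tau_n\int_0^{\beta_k}|\Psi(\alpha,\beta_k)|\,d\alpha\xrightarrow{\mathbb P}0$.

Let $F_\pi$ be the distribution function, for fixed $\pi$, of $\sigma_n\sum_i a_i(E_i-1)$, where the $E_i$ are independent standard exponential variables. It can be computed from the data.

**Theorem 2.** *Suppose* **(A.1)**–**(A.3)** *and* **(B.3)** *hold, and $k^{1/4}\varepsilon_n\to0$. Let $S_n'=S_n-\sigma_nA_nB_{1,n}/\gamma$. Then*
$$\sup_z\big|\mathbb P(S_n'\le z\mid\pi)-F_\pi(z)\big|\xrightarrow{\mathbb P}0,$$
*and $S_n'\xrightarrow{d}\mathcal N(0,1)$ if and only if*
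$$\sigma_n\max_{i\le k}|a_i|\xrightarrow{\mathbb P}0.\tag{1}$$

Condition (1) is the classical negligibility condition for weighted sums, here with rank-dependent coefficients. Since $|\sigma_nA_n|\le k^{1/2}$, one may replace $S_n'$ by $S_n$ when $k^{1/2}B_{1,n}\to0$.

Theorems 1 and 2 control the oscillation of $\Delta$, whereas Gardes *et al.* (2012) control that of $\log q$. The last theorem covers their setting. For some $\delta>0$, let
$$\omega_n=\max_j\sup\Big\{\Big|\log\frac{q(\alpha,x_j)}{q(\alpha,x)}\Big|:\ m^{-1-\delta}<\alpha<1-m^{-1-\delta}\Big\}.$$

**Theorem 3.** *Suppose* **(A.1)** *holds at $x'=x$ and* **(A.2)** *holds. Let $k\to\infty$, $m/k\to\infty$, $k^{1/2}\Delta_n=O(1)$ and $\tau_n\to0$.*

*i) Under* **(B.1)** *and* **(B.2)**, *if $k^{1/2}\omega_n\to0$ and $k^{1/2}\tau_n^*=O(1)$, then $S_n-k^{1/2}B_{2,n}/(\gamma I_2^{1/2})\xrightarrow{d}\mathcal N(0,1)$.*

*ii) Under* **(B.3)**, *if $k^2\omega_n\to0$, then $S_n\xrightarrow{d}\mathcal N(0,1)$ if and only if (1) holds.*

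Part ii) contains Theorem 1 of Gardes *et al.* (2012), provided that, as in its proof, the Riemann sums of the envelope functions converge and $\int_0^{\beta_k}|\Psi|$ stays bounded. Their first envelope condition then gives (1) and $\sigma_n=O(k^{1/2})$, so that $k^{1/2}\tau_n\to0$ gives **(B.3)**. Their second envelope condition and the monotonicity of $|\Delta|$ are not needed.

## 4 A particular case

Let $E=\mathbb R^p$ and $L_n=\log(m/k)$. We assume the following.

**(C.1)** The function $\gamma(\cdot)$ is twice continuously differentiable near $x$, $|\log\ell(v,x')-\log\ell(v,x)|\le C\|x'-x\|$ for $v\ge v_0$ and $x'$ near $x$, and $\eta_n=o(|\Delta_n|)$.

**(C.2)** $m^{-1}\sum_j(x_j-x)=O(h_1^2)$ and $(mh_1^2)^{-1}\sum_j\{\nabla\gamma(x)^\top(x_j-x)\}^2\to\mathcal D>0$.

**Corollary 2.** *Suppose* **(A.1)**, **(A.2)**, **(B.1)**, **(B.2)**, **(C.1)** *and* **(C.2)** *hold, with $\mathbb E\xi=0$. Let $k\to\infty$, $m/k\to\infty$, $k^{1/2}\Delta_n=O(1)$, $h_1L_n\to0$ and $\tau_n\to0$. Then Theorem 1 applies, with $B_{1,n}\sim\mathcal Dh_1^2L_n/\gamma$. Moreover:*

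*i) If $k^{1/4}\tau_n\to0$, then $S_n\xrightarrow{d}\mathcal N(0,1)$ if and only if $k^{1/2}h_1^2L_n\to0$.*

*ii) If $k^{1/2}h_1^2L_n\to0$ and $M(2\gamma)\ne0$, then $S_n\xrightarrow{d}\mathcal N(0,1)$ if and only if $k^{1/4}\tau_n\to0$.*

*iii) If $k(|\Delta_n|+h_1^2L_n+\tau_n^2)=O(1)$, then*
$$k^{1/2}\sup_z|\mathbb P(S_n\le z)-N(z)|=\sup_z\varphi(z)\big|k^{1/2}\mu_n+c_\Phi(z^2-1)\big|+o(1).$$
*If also $I_3\ne0$, the Kolmogorov distance is of exact order $k^{-1/2}$.*

When $\Phi\ge0$, the two biases have opposite signs. They cancel to leading order for the oracle choice
$$\tau_n^2\sim\frac{\mathcal Dh_1^2L_n}{\gamma(1+\gamma)\,\mathbb E(\xi^2)\,M(2\gamma)}.$$
With this choice, $S_n\xrightarrow{d}\mathcal N(0,1)$ as soon as $k^{1/2}h_1^2L_n=O(1)$.

## 5 A worked example

We take the model used in the simulations of Gardes *et al.* (2012). The design is $x_i=i/n$ and $\overline F(y,x')=(1+y^{-\rho/\gamma(x')})^{1/\rho}$, so that
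$$\ell(v,x')=(1-v^\rho)^{-\gamma(x')/\rho},\qquad\Delta(v,x')=\gamma(x')\frac{v^\rho}{1-v^\rho}.$$
Let $\gamma(\cdot)$ be twice continuously differentiable, $x\in(0,1)$, $\gamma'(x)\ne0$, $h_1\to0$ and $nh_1^2\ge1$. Then $\eta_n=O(h_1|\Delta_n|)$, and **(C.1)** and **(C.2)** hold with $\mathcal D=\gamma'(x)^2/3$.

Their weights $\Phi_\theta(s)=(\theta+1)(1-s^\theta)/\theta$ satisfy **(B.2)** for $0\le\theta<\infty$, with $\Phi_0(s)=\log(1/s)$. Direct integration gives
$$I_2=\frac{2(\theta+1)}{2\theta+1},\qquad I_3=\frac{6(\theta+1)^2}{(2\theta+1)(3\theta+1)},\qquad M(c)=\frac{\theta+1}{(1+c)(1+c+\theta)}.$$
For the biweight kernel, $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/7$. Thus the nondegeneracy conditions of Corollary 2 are met.

For $\rho=-1$, the condition $k^{1/2}\Delta_n=O(1)$ reads $k^{3/2}=O(nh_1)$. Since $\omega_n\ge\zeta_n\asymp h_1L_n$, the condition $k^2\omega_n\to0$ forces $k^{1/2}=o(n^{1/7})$. Corollary 2 allows $k^{1/2}=n^{2/7}$ up to a logarithmic factor.

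## 6 Proofs

### 6.1 Preliminary results

In this subsection, **(A.1)**–**(A.3)** hold, $n$ is large and $C$ is a generic constant. We write $\varepsilon=\varepsilon_n$, $\tau=\tau_n$ and $\bar\Delta=|\Delta_n|+\eta_n$.

Dividing the responses and $h_2$ by a constant leaves $\widehat\gamma_n$ unchanged. We therefore assume $q(k/m,x)=1$ and $h_2=\tau$. Let
$$X_j=\log Y_j,\qquad T_i=X_{\pi_i},\qquad \mathcal R_i=\{\pi_1,\dots,\pi_i\},\qquad \overline G_j(t)=\mathbb P(X_j>t).$$

The uniform convergence theorem (Bingham *et al.*, 1987, Theorem 1.5.2) gives
$$\Delta(vm/k,x)=\Delta_n\{v^\rho+o(1)\}\quad\text{uniformly in }v\ge1/4.\tag{2}$$
By **(A.1)**, for $u\ge-\log4$,
$$\log q(ke^{-u}/m,x_j)=\zeta_{n,j}+\int_0^u\{\gamma_j+\Delta(me^s/k,x_j)\}\,ds,$$
and the integrand is $\gamma+O(\varepsilon+\bar\Delta)$. Inverting this relation gives, uniformly in $j$ and in $t\ge t_*:=-\gamma\log3$,
$$\overline G_j(t)=\frac km\exp\Big\{-\frac{t-\zeta_{n,j}}\gamma+O\big((\varepsilon+\bar\Delta)(1+|t|)\big)\Big\}.\tag{3}$$
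On this range, $X_j$ has hazard rate
$$\lambda_j(t)=\{\gamma_j+\Delta(1/\overline G_j(t),x_j)\}^{-1}\in[1/(2\gamma),2/\gamma].\tag{4}$$

By (3), Chebyshev's inequality and monotonicity, $k^{-1}\#\{j:X_j>t\}\to e^{-t/\gamma}$ in probability, uniformly in $t\ge t_*$. With $\mathcal A=\{T_{k+1}>t_*\}$, the same argument gives
$$\mathbb P(\mathcal A^c)=O(1/k),\qquad\max_{i\le k+1}|e^{-T_i/\gamma}-i/k|\xrightarrow{\mathbb P}0.\tag{5}$$

Define
$$\Gamma_i=i\Big/\sum_{j\in\mathcal R_i}\gamma_j^{-1},\qquad\vartheta_i=1+\frac{\Delta_n}\gamma\Big(\frac i{k+1}\Big)^{-\rho}.$$
The first lemma is a version of the exponential regression model of Beirlant *et al.* (2002) that holds given $\pi$. It combines the representation of heterogeneous exponential order statistics due to Nevzorov (1984) with a total variation approximation in the spirit of Reiss (1989).

**Lemma 1.** *On an enlarged probability space, there are independent standard exponential variables $E_1,\dots,E_k$, independent of $\pi$, such that*
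$$\mathbb P(Z_i\ne\Gamma_i\vartheta_iE_i\text{ for some }i\le k)=O(k^{-1}+k^{1/2}\eta_n)+o(k^{1/2}|\Delta_n|).$$
*Moreover, $\mathbb P(Z_i\le z,\mathcal A)\le Cz$ for $z\ge0$ and $i\le k$.*

**Proof** – Let $P_0$ be the law of $(\pi,T_1,\dots,T_{k+1})$ given $\mathcal A$. Given $\mathcal R_k$ and $T_{k+1}>t_*$, the $X_j$, $j\in\mathcal R_k$, are independent with hazard rates $\lambda_j$ on $(T_{k+1},\infty)$. Reveal them in increasing order, in steps $i=k,\dots,1$. Before step $i$, both $\mathcal R_i$ and $T_{i+1}$ are known, and $(\pi_i,T_i)$ has conditional density
$$(j,t)\mapsto\lambda_j(t)\exp\Big(-\int_{T_{i+1}}^t\sum_{l\in\mathcal R_i}\lambda_l\Big),\qquad j\in\mathcal R_i,\ t>T_{i+1}.\tag{6}$$
Hence $Z_i$ has conditional hazard rate in $[1/(2\gamma),2/\gamma]$. This proves the last assertion and shows that $\mathbb E_{P_0}Z_i^2\le C$.

Define $P_1$ by keeping the law of $(\mathcal R_k,T_{k+1})$ and replacing $\lambda_j$ in (6) by the constant $\lambda_{j,i}=1/(\gamma_j\vartheta_i)$. Under $P_1$, step $i$ draws a standard exponential variable $E_i'=Z_i/(\Gamma_i\vartheta_i)$. Independently, it selects $j\in\mathcal R_i$ with probability $\Gamma_i/(i\gamma_j)$, which depends only on $\mathcal R_i$ and $j$. So under $P_1$ the $E_i'$ are independent of each other and of $\pi$.

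By (6) and Fubini's theorem, the Kullback–Leibler divergence is
$$\mathrm{KL}(P_0,P_1)=\sum_{i=1}^k\mathbb E_{P_0}\int_{T_{i+1}}^{T_i}\sum_{j\in\mathcal R_i}\Big(\lambda_j\log\frac{\lambda_j}{\lambda_{j,i}}-\lambda_j+\lambda_{j,i}\Big)dt.$$
Each summand of the integrand is at most $(\lambda_j-\lambda_{j,i})^2/\lambda_{j,i}$. By (2) and (3),
$$\Delta(1/\overline G_j(t),x)=\Delta_n\{e^{\rho t/\gamma}+o(1)\}$$
uniformly in $j$ and $t\ge t_*$. Together with (4) and (5), this gives, on $\mathcal A$,
$$\max_{i,j}\sup_{T_{i+1}\le t\le T_i}|\lambda_j(t)-\lambda_{j,i}|\le C(\eta_n+|\Delta_n|D_n),$$
where $D_n$ is bounded by a constant and tends to zero in probability. The Cauchy–Schwarz inequality now yields $\mathrm{KL}(P_0,P_1)=O(k\eta_n^2)+o(k\Delta_n^2)$.

Compare the true law of $(\pi,E_1',\dots,E_k')$ with the product of the true law of $\pi$ and $k$ standard exponential laws. By Pinsker's inequality and the triangle inequality, their total variation distance is at most $2\mathbb P(\mathcal A^c)+\{2\,\mathrm{KL}(P_0,P_1)\}^{1/2}$. A maximal coupling for each value of $\pi$ concludes the proof. ■

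**Lemma 2.** *For $i\le k$, $|\Gamma_i-\gamma|\le\varepsilon$ and*
$$\|\Gamma_i-\gamma-B_{1,n}\|_{L^2}\le C\varepsilon\big\{i^{-1/2}+(\varepsilon+\bar\Delta)(1+\log(k/i))\big\}.$$

**Proof** – The first bound holds because $\Gamma_i$ is a harmonic mean. With $e_j=\gamma_j-\gamma$, we also have $\Gamma_i=\gamma+i^{-1}\sum_{\mathcal R_i}e_j+O(\varepsilon^2)$.

Let $t_i>t_*$ solve $\sum_j\overline G_j(t_i)=i$. By (3), $|t_i|\le C(1+\log(k/i))$. Put $\mathcal R_i'=\{j:X_j>t_i\}$. One of the sets $\mathcal R_i$ and $\mathcal R_i'$ contains the other, so the sums of $e_j$ over them differ by at most $\varepsilon|\#\mathcal R_i'-i|$. By independence, $\#\mathcal R_i'$ has variance at most $i$ and $\sum_{\mathcal R_i'}e_j$ has variance at most $\varepsilon^2i$. Hence
$$\Big\|\frac1i\sum_{\mathcal R_i}e_j-\frac1i\sum_je_j\overline G_j(t_i)\Big\|_{L^2}\le2\varepsilon i^{-1/2}.$$

The map $v\mapsto\sum_je_j\exp(v_j)/\sum_j\exp(v_j)$ has a gradient of $\ell^1$ norm at most $2\varepsilon$. It equals $B_{1,n}$ at $v_j=\zeta_{n,j}/\gamma$. By (3), it equals $i^{-1}\sum_je_j\overline G_j(t_i)$ at a point whose coordinates differ from these by $O((\varepsilon+\bar\Delta)(1+|t_i|))$. The result follows. ■

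The next lemma is a standard Fourier estimate, in the uniform form that we need.

**Lemma 3.** *Let $\sum_ic_i^2=1$ and $W=\sum_ic_i(E_i-1)$. There is an absolute constant $C$ such that the density of $W$ is at most $C$ and*
$$\sup_z\Big|\mathbb P(W\le z)-N(z)+\frac13\sum_ic_i^3\,(z^2-1)\varphi(z)\Big|\le C\sum_ic_i^4.$$

**Proof** – If some $c_j^2>1/8$, one summand has density at most $\sqrt8$ and $\sum_jc_j^4>1/64$, so both claims are trivial. Otherwise, concavity of the logarithm shows that the characteristic function $\phi$ of $W$ satisfies
$$|\phi(t)|=\prod_j(1+c_j^2t^2)^{-1/2}\le(1+t^2/8)^{-4}.$$
This bounds the density.

Put $L=\sum_jc_j^4$ and write $\phi(t)=\exp\{-t^2/2+R(t)\}$, where $\operatorname{Re}R\ge0$. The third and fourth derivatives of $y\mapsto-\mathrm iy-\log(1-\mathrm iy)$ are bounded by $2$ and $6$. Therefore
$$|R(t)|\le L^{1/2}|t|^3/3,\qquad\Big|R(t)-\frac{(\mathrm it)^3}3\sum_jc_j^3\Big|\le Lt^4/4.$$
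Since $|e^R-1-R|\le|R|^2e^{\operatorname{Re}R}/2$,
$$\Big|\phi(t)-e^{-t^2/2}\Big(1+\frac{(\mathrm it)^3}3\sum_jc_j^3\Big)\Big|\le L\Big(\frac{t^4}4+\frac{t^6}{18}\Big)|\phi(t)|.$$
Dividing by $|t|$ and integrating gives the result by Fourier inversion. ■

In the next two lemmas, **(B.1)** and **(B.2)** hold. We put
$$\nu=\beta_k^{-1}\sum_jw_j\delta_{Y_j},\qquad f(y)=\gamma^{-1}y^{-1-1/\gamma},\qquad l_k=\frac{(\log k)^2}k,\qquad\Lambda(s)=s\Phi(s).$$
Note that $|\psi(s)|\le Cs^{-\kappa}$ and $|\Lambda(s)|\le Cs^{1-\kappa}$. Moreover $a_i=\Lambda(s_i)/i$, where $s_i=\beta_i/\beta_k$.

**Lemma 4.** *There is an event $\mathcal B$ with $\mathbb P(\mathcal B^c)=O(1/k)$ such that the following statements hold uniformly over the outcomes in $\mathcal B$.*

*i) $m\beta_k/k\to1$, and $\nu(y,\infty)\to y^{-1/\gamma}$ uniformly in $y\ge3^{-\gamma}$.*

*ii) If $0\le t=t_n\to0$, then $\nu[ye^{-t},ye^t]\le C\{t\,\nu(y,\infty)+l_k\}$ for all $y\ge2^{-\gamma}$.*

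*iii) If $\tau\ge k^{-3/4}$, then $\nu(y+\tau v,y+\tau v']=\tau\{(v'-v)f(y)+o(1)\}$, uniformly for $-3\le v\le v'\le3$ and $y$ in compact subsets of $[2^{-\gamma},\infty)$.*

*iv) $s_i\le Ci/k$, $|ka_i|\le C(i/k)^{-\kappa}$, and $k^{l-1}\sum_ia_i^l\to I_l$ for $l=1,2,3$.*

**Proof** – Let $\nu_n=(m/k)\sum_jw_j\delta_{Y_j}$ and $\bar\nu_n=\mathbb E\nu_n$. By (3) and (4), on $[3^{-\gamma},\infty)$ we have $\bar\nu_n(y,\infty)\to y^{-1/\gamma}$ uniformly. The density $f_n$ of $\bar\nu_n$ tends to $f$ locally uniformly there, and $yf_n(y)\le C\bar\nu_n(y,\infty)$.

Split this half-line into $k$ cells of equal $\bar\nu_n$-mass. For an interval $I$, $\nu_n(I)$ is a sum of independent terms bounded by $C/k$, with variance at most $C\bar\nu_n(I)/k$. Apply Bernstein's inequality, with failure probability $2k^{-3}$, to each union of consecutive cells. Every interval lies between two such unions whose masses differ by $O(1/k)$. Hence, with probability $1-O(1/k)$, all intervals $I\subset[3^{-\gamma},\infty)$ satisfy
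$$|\nu_n(I)-\bar\nu_n(I)|\le C\Big\{\Big(\frac{\bar\nu_n(I)\log k}k\Big)^{1/2}+\frac{\log k}k\Big\}\le\frac{\bar\nu_n(I)}{\log k}+Cl_k.\tag{7}$$

Let $\mathcal B$ be the event that (7) holds both for the weights $w_j$ and for the weights $1/m$, and that there are no ties above $3^{-\gamma}$. On $\mathcal B$, the equal weights give $\max_{i\le k}|Y_{\pi_i}^{-1/\gamma}-i/k|\to0$. The weights $w_j$ then give $\max_{i\le k}|m\beta_i/k-i/k|\to0$. Thus $\nu=(1+o(1))\nu_n$, and i)–iii) follow from (7) and the properties of $f_n$. For iii), note that $l_k=o(\tau)$.

Finally, **(B.1)** gives $s_i\le Ci/k$, and hence the bound on $a_i$. Since $ka_{\lceil ks\rceil}\to\Phi(s)$ for $s\in(0,1]$ and $3\kappa<1$, dominated convergence completes iv). ■

The effect of the response bandwidth is obtained by placing an integrated quantile difference between two kernel density estimators.

**Lemma 5.** *Uniformly on $\mathcal B$, $\widehat\gamma_n-\sum_ia_iZ_i=B_{2,n}+o(\tau_n^*+1/k)$.*

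**Proof** – We may assume $\tau>0$. Let $Q(s)=\inf\{y:\nu(y,\infty)\le s\}$, and define $Q_\tau$ in the same way from the convolution of $\nu$ with the law of $\tau\xi$. Then $Q_\tau(s)=\widehat q_n(\beta_ks)$ and $|Q_\tau-Q|\le\tau$. By Lemma 4 i), both functions tend to $s^{-\gamma}$ locally uniformly on $(0,3/2]$, and both exceed $2^{-\gamma}$ there.

Put $\xi_0=\xi-\mathbb E\xi$ and $D=Q_\tau-Q-\tau\mathbb E\xi$. Then $|D|\le2\tau$, and $Q+D$ is the quantile function associated with $\tau\xi_0$. We have
$$\widehat\gamma_n-\sum_ia_iZ_i=\int_0^1\psi\log\frac{Q_\tau}Q=\tau\mathbb E\xi\int_0^1\frac\psi Q+\int_0^1\frac{\psi D}Q+O\Big(\int_0^1|\psi|(Q_\tau-Q)^2\Big).$$
Integration by parts gives $\int_0^1\psi(s)s^c\,ds=-cM(c)$ for $c>0$, so $\int_0^1\psi/Q\to-\gamma M(\gamma)$. It therefore suffices to prove
$$\int_0^1\frac{\psi D}Q=-(1+\gamma)\mathbb E(\xi_0^2)M(2\gamma)\tau^2+o(\tau^2+1/k),\qquad\int_0^1|\psi|D^2=o(\tau^2+1/k).\tag{8}$$

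We use the minimization formula of Rockafellar and Uryasev (2002): for every $c$,
$$\int_0^sQ\le sc+\int(y-c)_+\,\nu(dy),$$
with equality at $c=Q(s)$. Let $\chi(v)=\mathbb E(v+\xi_0)_+-v_+$. This function is nonnegative, Lipschitz and supported in $[-2,2]$, and its integral is $\mathbb E\xi_0^2/2$. Define
$$J(s)=\int_0^sD,\qquad V(c)=\tau\int\chi\Big(\frac{y-c}\tau\Big)\nu(dy).$$
Applying the formula to $Q$ and to $Q+D$ gives
$$V(Q(s)+D(s))\le J(s)\le V(Q(s)).\tag{9}$$
Since $\nu(Q(s),\infty)\le s$ and $|J(s)|\le2\tau s$, Lemma 4 ii) yields
$$0\le J(s)\le C\tau^2s+C\tau\min(s,l_k).\tag{10}$$

Let $J_0(s)=\mathbb E(\xi_0^2)s^{1+\gamma}/(2\gamma)$ and $\Theta=\psi/Q$. By dominated convergence,
$$\int_0^1\Theta J_0'\to-(1+\gamma)\mathbb E(\xi_0^2)M(2\gamma).$$
The function $1/Q$ is nondecreasing and bounded, so $|d\Theta|\le Cs^{-1-\kappa}ds+Cs^{-\kappa}d(1/Q)$. Integration by parts, with no boundary term at zero, gives
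$$\Big|\int_0^1\Theta(D-\tau^2J_0')\Big|\le C|J(1)-\tau^2J_0(1)|+\int_{(0,1]}|J-\tau^2J_0|\,|d\Theta|.\tag{11}$$
By (10), an interval $(0,c]$ contributes at most $C\tau^2c^{1-\kappa}+C\tau l_k^{1-\kappa}$ to the last integral. Moreover,
$$\tau l_k^{1-\kappa}=o(\tau k^{-1/2})=o(\tau^2+1/k).$$
Passing to subsequences, we distinguish two cases.

If $\tau<k^{-3/4}$, then $\tau^2=o(1/k)$. Both parts of (8) follow from $|D|\le2\tau$, (10) and (11), on taking $c=1$.

If $\tau\ge k^{-3/4}$, Lemma 4 iii) gives, locally uniformly in $y\ge2^{-\gamma}$,
$$V(y)=\tau\int_{-2}^2\chi'(v)\,\nu(y+\tau v,y+2\tau]\,dv=\tau^2\{f(y)\mathbb E\xi_0^2/2+o(1)\}.$$
By (9), $J/\tau^2\to J_0$ uniformly on $[c,1]$. Letting $n\to\infty$ and then $c\to0$ in (11) proves the first part of (8).

For the second part, fix $s\in(0,1]$ and $|v|\le1$. The atoms of $\nu$ above $3^{-\gamma}$ are $O(1/k)$, so $\nu(Q(s),\infty)=s+o(\tau)$. Lemma 4 iii) then gives, the expectation being over $\xi_0$ only,
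$$\mathbb E\,\nu\big(Q(s)+\tau(v-\xi_0),\infty\big)=s-\tau vf(s^{-\gamma})+o(\tau).$$
The left side is eventually below $s$ if $v>0$ and above $s$ if $v<0$. Hence $D(s)/\tau\to0$, and dominated convergence concludes the proof. ■

### 6.2 Proofs of the main results

**Proof of Theorem 1** – Since $r_n\ge1/k$, we have $\varepsilon=o(r_n^{1/2})=o(k^{1/2}r_n)$. Also $\bar\Delta=O(r_n)$.

Let $\mathcal C\supset\mathcal B$ be the event that $\pi$ takes one of the values it takes on $\mathcal B$. This event depends only on $\pi$, and Lemma 4 iv) holds uniformly on it. In particular, $\sigma_n\sim(k/I_2)^{1/2}$ and $A_n\to1$ on $\mathcal C$. Define there the following functions of $\pi$:
$$v_n=\frac{\sigma_n}\gamma\Big(\sum_ia_i^2\Gamma_i^2\vartheta_i^2\Big)^{1/2},\qquad c_i=\frac{\sigma_na_i\Gamma_i\vartheta_i}{\gamma v_n},\qquad U_n=\frac{\sigma_n}\gamma\Big\{\sum_ia_i\vartheta_i(\Gamma_i-\gamma)+B_{2,n}\Big\}-\mu_n.$$
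Put $W_n=\sum_ic_i(E_i-1)$ on $\mathcal C$ and $W_n=0$ elsewhere.

Let $\mathcal E$ be the intersection of $\mathcal B$ with the event that the coupling of Lemma 1 succeeds. Then $\mathbb P(\mathcal E^c)$ is both $o(1)$ and $o(k^{1/2}r_n)$. The centring term in $S_n$ equals $\gamma\sum_ia_i\vartheta_i$. Hence Lemma 5 gives, uniformly on $\mathcal E$,
$$S_n-\mu_n=v_nW_n+U_n+o(k^{1/2}r_n).\tag{12}$$
We treat $v_n$, $U_n$ and $W_n$ in turn. First,
$$|v_n-1|\le C(\varepsilon+|\Delta_n|)=o(k^{1/2}r_n).\tag{13}$$
Next, by Lemma 2, Lemma 4 iv) and $\kappa<1/2$,
$$\begin{aligned}\mathbb E(|U_n|\mathbb 1_{\mathcal C})&\le Ck^{-1/2}\sum_i(i/k)^{-\kappa}\,\mathbb E|\Gamma_i-\gamma-B_{1,n}|+Ck^{1/2}\varepsilon|\Delta_n|+o\big(k^{1/2}(|B_{1,n}|+|B_{2,n}|)\big)\\&\le C\varepsilon+Ck^{1/2}\varepsilon(\varepsilon+\bar\Delta)+o(k^{1/2}r_n)=o(k^{1/2}r_n).\end{aligned}\tag{14}$$
Finally, Lemma 4 iv) gives $k^{1/2}\sum_ic_i^3\to3c_\Phi$ and
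$$\sum_ic_i^4\le\max_i|c_i|\sum_i|c_i|^3=O(k^{\kappa-1})=o(k^{-1/2}).$$
Since the $E_i$ are independent of $\pi$, Lemma 3 shows that, uniformly on $\mathcal C$,
$$\sup_z|\mathbb P(W_n\le z\mid\pi)-N_k(z)|=o(k^{-1/2}).\tag{15}$$
Part i) follows from (12)–(15).

The functions $N_k'(z)$ and $zN_k'(z)$ are bounded uniformly in $k$. Thus $|N_k((z-u)/v)-N_k(z)|\le C(|u|+|v-1|)$ for $v\in[1/2,2]$. By (12) and (15), on $\mathcal C$,
$$\sup_z|\mathbb P(S_n-\mu_n\le z\mid\pi)-N_k(z)|\le\mathbb P(\mathcal E^c\mid\pi)+C(|U_n|+|v_n-1|)+o(k^{1/2}r_n).$$
Taking expectations and using (13), (14) and $\mathbb P(\mathcal C^c)=O(1/k)$ proves ii). ■

**Proof of Corollary 1** – Here $r_n\sim1/k$ and $\mu_n=o(k^{-1/2})$. On $\mathcal B$, the denominator is positive, so the event considered is $\{\sigma_n(\widehat\gamma_n/\gamma-A_n)\le z_k\}$. Uniformly on $\mathcal B$, we also have $\sigma_n(\widehat\gamma_n/\gamma-A_n)=S_n+o(k^{-1/2})$. Since $N_k(z_k)=N(z)+O(1/k)$, Theorem 1 ii) gives the result. ■

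**Proof of Theorem 2** – Now put $c_i=\sigma_na_i$, with $c=(1,0,\dots,0)$ if all the $a_i$ vanish, and let $W=\sum_ic_i(E_i-1)$.

On $\mathcal A$, the unsmoothed quantile estimator exceeds $3^{-\gamma}$ on $(0,\beta_k)$ and differs from $\widehat q_n$ by at most $\tau$. By **(B.3)**,
$$\sigma_n\Big|\widehat\gamma_n-\sum_ia_iZ_i\Big|\le C\sigma_n\tau\int_0^{\beta_k}|\Psi|=o_{\mathbb P}(1).\tag{16}$$
Lemma 1 then gives
$$\gamma(S_n'-W)=\sum_ic_i(\Gamma_i\vartheta_i-\gamma)(E_i-1)+\sum_ic_i\{\vartheta_i(\Gamma_i-\gamma)-B_{1,n}\}+o_{\mathbb P}(1).$$
Given $\pi$, the first sum is centred with variance $O((\varepsilon+|\Delta_n|)^2)$. By the Cauchy–Schwarz inequality and Lemma 2, the second has mean square at most
$$C\varepsilon^2\{\log k+k(\varepsilon+\bar\Delta)^2\}\to0,$$
because $k\varepsilon^4\to0$ and $k\bar\Delta^2=O(1)$. Thus $S_n'-W\xrightarrow{\mathbb P}0$.

By the density bound of Lemma 3, the supremum in the theorem is at most $Ct+\mathbb P(|S_n'-W|>t\mid\pi)$ for every $t>0$. This proves the first claim.

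If (1) holds, Lemma 3 gives $W\xrightarrow{d}\mathcal N(0,1)$. Conversely, suppose $W\xrightarrow{d}\mathcal N(0,1)$. Given $\pi$, the cumulant of $W$ of order $l\ge2$ is $(l-1)!\sum_ic_i^l$. Hence $\mathbb EW^6\le C$ and $\mathbb EW^4=3+6\,\mathbb E\sum_ic_i^4$. By uniform integrability, $\mathbb E\sum_ic_i^4\to0$, which implies (1). ■

**Proof of Theorem 3** – As in Gardes and Girard (2010), write $Y_j=q(U_j,x_j)$ with independent uniform variables $U_j$, and let $Y_j^\circ=q(U_j,x)$. A circle marks quantities computed from this second sample, with the same weights $w_j$. That sample satisfies **(A.1)**–**(A.3)** with $\varepsilon_n=\zeta_n=\eta_n=B_{1,n}=0$.

With probability at least $1-2m^{-\delta}$, we have $\max_j|X_j-X_j^\circ|\le\omega_n$, and hence $\max_i|T_i-T_i^\circ|\le\omega_n$. We work on this event.

i) We also restrict to $\mathcal B^\circ$. An index $j$ lying in exactly one of $\mathcal R_i$ and $\mathcal R_i^\circ$ satisfies $|X_j^\circ-T_i^\circ|\le2\omega_n$. By Lemma 4 ii), $|\beta_i-\beta_i^\circ|\le C\beta_k^\circ(\omega_ns_i^\circ+l_k)$. Therefore
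$$u:=\beta_k/\beta_k^\circ=1+O(\omega_n+l_k),\qquad|s_i-s_i^\circ|\le C(\omega_ns_i^\circ+l_k).$$
If $s_i^\circ$ exceeds a large multiple of $l_k$, then $s_i\ge s_i^\circ/2$ and we use $|\Lambda'(s)|\le Cs^{-\kappa}$. Otherwise we use $|\Lambda(s)|\le Cs^{1-\kappa}$. In both cases,
$$|\Lambda(s_i)-\Lambda(s_i^\circ)|\le C\{\omega_n(i/k)^{1-\kappa}+l_k^{1-\kappa}\}.$$
It follows that
$$\sum_i|a_i-a_i^\circ|\le C(\omega_n+l_k^{1-\kappa}\log k)=o(k^{-1/2}).$$
So $\sigma_n/\sigma_n^\circ\to1$, and the centring terms of $S_n$ and $S_n^\circ$ differ by $o(k^{-1/2})$.

It remains to compare the estimators. We have
$$Y_j+\tau\xi\le e^{\omega_n}(Y_j^\circ+\tau\xi)+(e^{\omega_n}-1)\tau,$$
and the same inequality holds with the two samples exchanged. These inequalities pass to quantiles. With $G=\log Q_\tau^\circ$, they give
$$\widehat\gamma_n-\widehat\gamma_n^\circ=\int_0^1\psi(s)\{G(us)-G(s)\}\,ds+O(\omega_n).$$
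Since $G$ is monotone and bounded near $1$, a change of variable bounds the modulus of this integral by
$$C\Big|\int_0^1s^{-\kappa}\{G(us)-G(s)\}\,ds\Big|\le C|u-1|\Big(1+\int_0^1s^{-\kappa}|G(s)|\,ds\Big).$$
By Fubini's theorem, the last integral is at most $C+C\int_1^\infty\nu_n^\circ(y,\infty)^{1-\kappa}\,dy/y$. This has bounded expectation, by Jensen's inequality and (3). Hence $\widehat\gamma_n-\widehat\gamma_n^\circ=o_{\mathbb P}(k^{-1/2})$ and $S_n=(1+o_{\mathbb P}(1))S_n^\circ+o_{\mathbb P}(1)$. Theorem 1, applied to $S_n^\circ$ with $\mu_n^\circ=O(1)$, proves i).

ii) By (5) and the last assertion of Lemma 1,
$$\mathbb P\Big(\min_{i\le k}(T_i^\circ-T_{i+1}^\circ)\le2\omega_n\Big)\le C/k+Ck^2\omega_n\to0.$$
Outside this event, $\pi=\pi^\circ$, so the two samples have the same coefficients $a_i$. Moreover,
$$\sigma_n\Big|\sum_ia_i(Z_i-Z_i^\circ)\Big|\le2k^{3/2}\omega_n\to0.$$
The bound (16) applies to both samples, since $T_k\ge T_k^\circ-\omega_n$. Hence $S_n-S_n^\circ\xrightarrow{\mathbb P}0$, and Theorem 2 concludes the proof. ■

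**Proof of Corollary 2** – Let $e_j=\gamma_j-\gamma$. By **(C.1)**, $\varepsilon_n=O(h_1)$ and $\zeta_{n,j}=e_jL_n+O(h_1)$, so **(A.3)** holds. By **(C.2)** and Taylor's formula, $m^{-1}\sum_je_j=O(h_1^2)$ and $m^{-1}\sum_je_j^2\sim\mathcal Dh_1^2$. Since $L_n\to\infty$ and $h_1L_n\to0$,
$$B_{1,n}=\frac{1+o(1)}m\sum_je_j\Big\{1+\frac{e_jL_n}\gamma+O(h_1+h_1^2L_n^2)\Big\}\sim\frac{\mathcal Dh_1^2L_n}\gamma.$$
In particular $\varepsilon_n^2+\eta_n=o(r_n)$, and Theorem 1 applies.

For i), take a subsequence along which $k^{1/2}h_1^2L_n\to c\in[0,\infty]$. If $c<\infty$, Theorem 1 i) gives $S_n\xrightarrow{d}\mathcal N(c\mathcal D\gamma^{-2}I_2^{-1/2},1)$. If $c=\infty$, then $\mu_n\asymp k^{1/2}r_n\to\infty$, so $S_n\to\infty$ in probability. The limit is therefore standard normal exactly when $c=0$.

Part ii) follows in the same way, with $k^{1/2}\tau_n^2$ in place of $k^{1/2}h_1^2L_n$ and $|S_n|\to\infty$ in probability when $c=\infty$.

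For iii), we have $r_n=O(1/k)$ and $\mu_n=O(k^{-1/2})$. Theorem 1 ii) and Taylor's formula give, uniformly in $z$,
$$\mathbb P(S_n\le z)=N(z)-\varphi(z)\{\mu_n+c_\Phi k^{-1/2}(z^2-1)\}+o(k^{-1/2}).$$
This is the stated formula. Evaluating at $z=0$ and $z=1$ shows that the supremum on its right side is at least $\varphi(1)|c_\Phi|/2$. ■

## References

Beirlant, J., Dierckx, G., Guillou, A., Stărică, C. 2002. On exponential representations of log-spacings of extreme order statistics, Extremes, 5, 157–180.

Bingham, N.H., Goldie, C.M., Teugels, J.L. 1987. Regular Variation, Cambridge University Press.

Cheng, S., Pan, J. 1998. Asymptotic expansions of estimators for the tail index with applications, Scandinavian Journal of Statistics, 25, 717–728.

Cheng, S., Peng, L. 2001. Confidence intervals for the tail index, Bernoulli, 7, 751–760.

Daouia, A., Stupfler, G., Usseglio-Carleve, A. 2023. Inference for extremal regression with dependent heavy-tailed data, Annals of Statistics, 51, 2040–2066.

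de Haan, L., Zhou, C. 2021. Trends in extreme value indices, Journal of the American Statistical Association, 116, 1265–1279.

Einmahl, J.H.J., He, Y. 2023. Extreme value inference for heterogeneous power law data, Annals of Statistics, 51, 1331–1356.

Gardes, L., Girard, S. 2010. Conditional extremes from heavy-tailed distributions: an application to the estimation of extreme rainfall return levels, Extremes, 13, 177–204.

Gardes, L., Girard, S. 2011. Functional kernel estimators of conditional extreme quantiles, Second International Workshop on Functional and Operatorial Statistics, arXiv:1212.1076.

Gardes, L., Guillou, A., Schorgen, A. 2012. Estimating the conditional tail index by integrating a kernel conditional quantile estimator, Journal of Statistical Planning and Inference, 142, 1586–1598.

Goegebeur, Y., Guillou, A., Schorgen, A. 2014. Nonparametric regression estimation of conditional tails: the random covariate case, Statistics, 48, 732–755.

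Haeusler, E., Segers, J. 2007. Assessing confidence intervals for the tail index by Edgeworth expansions for the Hill estimator, Bernoulli, 13, 175–194.

Hill, B.M. 1975. A simple general approach to inference about the tail of a distribution, Annals of Statistics, 3, 1163–1174.

Li, S., Peng, L. 2026. Time-varying tails: estimation, inference, and risk measurement, arXiv:2611.06005.

Nevzorov, V.B. 1984. Representation of order statistics based on exponential variables with different scale parameters, Zapiski Nauchnykh Seminarov LOMI, 136, 162–164.

Reiss, R.-D. 1989. Approximate Distributions of Order Statistics, Springer.

Rockafellar, R.T., Uryasev, S. 2002. Conditional value-at-risk for general loss distributions, Journal of Banking and Finance, 26, 1443–1471.

Stupfler, G. 2013. A moment estimator for the conditional extreme-value index, Electronic Journal of Statistics, 7, 2298–2343.
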